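# Model-Based Reinforcement Learning in ε-Stationary MDPs at the Stationary Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalmár, Szepesvári and Lőrincz studied MDPs whose transition probabilities vary in time within $\varepsilon$ of a fixed matrix. For $n$ states and costs in $[0,1]$, they proved that model-based learning with sufficient exploration has limiting error at most $\rho H$, where $H=1/(1-\gamma)$ and $\rho=\gamma n\varepsilon H$. We replace this neighbourhood by the exact one and give a finite-time bound. Our main result covers the whole range $\rho<1$ in which their bound is informative, and needs no exploration assumption. With $m$ actions and $K$ trials, a model-based learner matches the best cost that an informed controller could guarantee, up to $\tilde O(H\sqrt{nm/K}/(1-\rho))$ per trial and a term of order $1/K$. No error proportional to $\varepsilon$ remains, and for fixed $\rho<1$ the rate is the minimax rate of stationary MDPs. A lower bound shows that this rate is unattainable once $\rho$ is more than polylogarithmic.

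## 1 Introduction

Most of the theory of reinforcement learning (RL) assumes a Markovian Decision Problem (MDP) with fixed transition probabilities. An agent that sees the world through finitely many features rarely faces such a process, since what happens next also depends on what the features leave out. Kalmár, Szepesvári and Lőrincz [10] therefore introduced $\varepsilon$-stationary MDPs, in which every transition probability stays within $\varepsilon$ of the corresponding entry of a matrix $p^*$. Their convergence theorem concerns Adaptive Real-Time Dynamic Programming (ARTDP). For costs bounded by one, it states that if every state-action pair is tried infinitely often, then

$$\limsup_{t\to\infty}\|v_t-v^*\|\le\frac{\gamma n\varepsilon}{(1-\gamma)^2}=\rho H, \tag{1}$$

where $v^*$ is the optimal value-function of $p^*$. Since values lie in $[0,H]$, this is informative exactly when $\rho<1$. It gives no rate, leaves exploration to the user, and does not bound the costs paid during learning.

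In this article we address all three points. We first show that ARTDP approaches an interval $[v_-,v_+]$ that cannot be narrowed, and we bound the speed of approach. The upper end $v_+$ is the least cost that can be guaranteed by a controller who knows which transition probabilities may occur. We then construct a learner that attains $v_+$ at the rate of a stationary problem whenever $\rho<1$. Earlier results allow larger fluctuations, but they have a term linear in $K$, a regret of order $K^{2/3}$, or a higher power of $n$. To our knowledge, the stationary rate was not previously known for any fixed $\varepsilon>0$.

Section 2 contains the convergence theorem, the new learner and the main theorem. Section 3 constructs hard environments, which show that the rate and the range of $\rho$ are both nearly best possible. Section 4 compares the results with earlier work, and Section 5 concludes.

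## 2 Learning in ε-Stationary MDPs

We begin with the model and the interval $[v_-,v_+]$, and then analyse ARTDP. After that we describe a learner that estimates the stable part of the transitions and forecasts the effect of the rest, and we prove its guarantee.

### 2.1 Markovian Decision Problems

Let $S$ and $A$ be sets of $n$ states and $m$ actions. The costs $c(s,a)\in[0,1]$ are known, and $\gamma\in[1/2,1)$. We write $\|\cdot\|$ for the supremum-norm, $pv=\sum_y p(y)v(y)$, and $(x)_+=\max(x,0)$. Inequalities, squares and positive parts of vectors are taken componentwise.

For each pair $(s,a)$ let $\mathcal P(s,a)$ be a non-empty compact set of probability vectors $p$ with $\|p-p^*(s,a,\cdot)\|\le\varepsilon$. The process is *$\varepsilon$-stationary* if, given the past and the current pair $(s_t,a_t)$, the next state has a law $p_t\in\mathcal P(s_t,a_t)$. This law may depend on the past in any way. The learner knows neither $p^*$ nor $\mathcal P$. Taking the full $\varepsilon$-balls covers the model of [10], and smaller sets give stronger conclusions.

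Define $v_+,v_-\in[0,H]^S$ as the fixed points of two $\gamma$-contractions:

$$v_+(s)=\min_a\max_{p\in\mathcal P(s,a)}\big(c(s,a)+\gamma pv_+\big),\qquad v_-(s)=\min_a\min_{p\in\mathcal P(s,a)}\big(c(s,a)+\gamma pv_-\big).$$

Let $\pi(s)$ be a minimizing action in the first equation. Iterating the equations shows that $\pi$ always has expected discounted cost at most $v_+$, and that no controller has cost below $v_-$. If the environment always uses the maximizing rows, it is a stationary MDP with optimal value-function $v_+$. The same holds for the minimizing rows and $v_-$. In particular, no controller can guarantee less than $v_+$.

The following stability estimate is the tight simulation bound of Lobel and Parr [14], applied to $v_\pm$.

**Theorem 1.** *With $\vartheta=\min(1,n\varepsilon/2)$,*
$$\|v_\pm-v^*\|\le\frac{\gamma\vartheta H}{1-\gamma+\gamma\vartheta}\le\frac{\rho H}{2}.$$

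*Proof.* Each $p\in\mathcal P(s,a)$ shares mass at least $1-\vartheta$ with $p^*(s,a,\cdot)$. Comparing the fixed-point equations gives $\|v_\pm-v^*\|\le\gamma(1-\vartheta)\|v_\pm-v^*\|+\gamma\vartheta H$, which rearranges to the claim. ∎

### 2.2 Convergence of ARTDP

As in [10], the model $\tilde p_t(s,a,\cdot)$ is the average of an arbitrary initial probability vector and the point masses at the observed successors of $(s,a)$. The value estimate starts in $[0,H]^S$. A *backup* at $s$ replaces $v(s)$ by $\min_a(c(s,a)+\gamma\tilde p_t(s,a,\cdot)v)$. A *sweep* is a stretch of backups that includes every state. Actions and backups may be scheduled in any history-dependent way.

**Theorem 2 (Convergence theorem).** *Let $N\ge1$, $\delta\in(0,1)$ and $\ell=1+\ln(2nm/\delta)$. With probability at least $1-\delta$, the following holds for all $t$ and $j$. If every pair has been tried $N$ times, and $j$ successive sweeps have been completed between that moment and time $t$, then*
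$$v_--e\le v_t\le v_++e,\qquad e=2\sqrt{H^3\ell/N}+\gamma^jH.$$

*Proof.* We use a change of scale that absorbs the sampling noise.

**Lemma 1.** *Let $0<|\kappa|\le1/(2H)$, $\alpha=\kappa/(1-\kappa H)$ and $\phi_\kappa(x)=\kappa^{-1}\ln(1+\alpha x)$. On $[0,H]$ we have $\phi_\kappa\ge0$ and $|\phi_\kappa(x)-x|\le|\kappa|H^2$, and $\phi_\kappa(x)\le x$ if $\kappa<0$. Moreover, let $c\ge0$ and $x\in[0,H]$, and let $x'\in[0,H]$ be random with $\kappa(c+\gamma Ex'-x)\le0$. Then*
$$E\exp\big(\kappa[c+\gamma\phi_\kappa(x')-\phi_\kappa(x)]\big)\le1.$$

*Proof.* The first claims follow by integrating $\phi_\kappa'(x)=1/(1-\kappa(H-x))$. For the last, Bernoulli's inequality gives $E(1+\alpha x')^\gamma\le1+\alpha\gamma Ex'\le1+\alpha x-\alpha c$. The expectation is therefore at most $\exp(\kappa c-\alpha c/(1+\alpha x))$. This is at most one, since $\alpha/(1+\alpha x)\ge\alpha/(1+\alpha H)=\kappa$. ∎

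Put $\kappa=\sqrt{\ell/(HN)}$. If $\kappa H>1/2$ then $e>H$ and there is nothing to prove. Otherwise let $f=\phi_\kappa(v_+)$ and $g=\phi_{-\kappa}(v_-)$.

Lemma 1 applies to $f$ at every visit to $(s,\pi(s))$, and to $g$ at every visit to any pair. Multiplying over the visits to each pair yields at most $2nm$ non-negative supermartingales starting at one. By Ville's inequality, each ever exceeds $2nm/\delta$ with probability at most $\delta/(2nm)$. The initial vector of the model adds at most one to each exponent. Since $\ell/(\kappa N)=\kappa H$, with probability at least $1-\delta$ we have

$$c(s,\pi(s))+\gamma\tilde p_t(s,\pi(s),\cdot)f\le f(s)+\kappa H,\qquad c(s,a)+\gamma\tilde p_t(s,a,\cdot)g\ge g(s)-\kappa H$$

for all $s$ and $a$, whenever all counts are at least $N$.

Consequently, if $g-\kappa H^2-r\le v\le f+\kappa H^2+r$ with $r\ge0$, a backup gives the same bounds at the updated state with $\gamma r$ in place of $r$. The bounds hold initially with $r=H$, so after $j$ sweeps they hold with $r=\gamma^jH$. Finally, $f\le v_++\kappa H^2$ and $g\ge v_--\kappa H^2$. ∎

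Take $\delta=N^{-2}$ and apply the Borel–Cantelli lemma. If all pairs are tried and all states backed up infinitely often, then almost surely every limit point of $v_t$ lies in $[v_-,v_+]$. By Theorem 1 this implies (1). Both endpoints occur as limits, in the two stationary environments of Section 2.1.

### 2.3 Forecasting the Varying Part

From now on the learner must also choose the actions. Learning consists of $K$ trials. Each trial starts from an independent draw from a fixed distribution $\nu$. After each observed transition the trial ends with probability $1-\gamma$, independently of the past. The expectation of the total cost $G_k$ of trial $k$ is thus an expected discounted cost. The learner is given $K$ and a bound $\varepsilon$ for which $\rho<1$. Put

$$L=12+\ln(nmHK),\quad M=\lceil HL\rceil,\quad N_0=\lceil n^2H^2L\rceil,\quad \kappa_0=\frac1H\sqrt{\frac{nm}{K}}.$$

A pair is *known* in a trial if it was tried at least $N_0$ times before that trial. The following objects are kept separately for each known pair, and we omit the pair from the notation.

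**The stable part.** Let $\tilde p$ be the empirical law of the first $N_0$ successors. Fix once and for all

$$b=\Big(\tilde p-2\varepsilon-\frac1{nH}\Big)_+,\qquad \bar u=\gamma(1-|b|)H,\qquad \beta=\gamma(1+n\varepsilon-|b|),$$

where $|b|=\sum_yb(y)$. Since $0<1-|b|\le2n\varepsilon+1/H$, we have $\bar u\le3$ and $0<\beta\le4/H$. For $W\in[0,H]^S$ define

$$V(W)=\min_{r}\sum_yb(y)(W(y)-r)^2,\qquad \tau(W)=1000\,(V(W)+LM).$$

A backup requires $\gamma p_tW=\gamma bW+\gamma(p_t-b)W$. The second term varies in time, and the learner replaces it by a forecast $u$.

**The forecast.** The forecast is the price that balances the stakes of a set of bettors. Let $F$ be the set of multiples of $1/K$ in $[0,H+3]$. There is one bettor $i=(x,y,z)$ for each element of $F\times S\times F$, and one further bettor $0$. Bettor $i$ has wealth $\mu_i>0$.

Informally, bettor $0$ bets that the forecast is too low. Bettor $(x,y,z)$ believes that the varying term, evaluated at $v_+$, is at most $x$, and that $v_+(y)=z$. It allows for overestimation of successor values through

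$$\zeta_i(W)=\beta\,(W(y)-z)_+\in[0,4].$$

Each bettor names only one coordinate of $v_+$, so there are only polynomially many. This is what avoids an extra factor $\sqrt n$ in the rate.

Let $\bar\mu_x$ be the total wealth of the bettors with first coordinate $x$, and let $\bar\zeta_x$ be the wealth-weighted mean of their $\zeta_i$. At price $u$ they all use the stake

$$\sigma_x=(u-x-\bar\zeta_x(W))_+/\tau(W).$$

The equation $\sum_x\bar\mu_x\sigma_x=\mu_0\kappa_0$ has a unique root $u$, which is positive. Define $u(W)$ as the smaller of this root and $\bar u$.

**Planning.** Put $Q(s,a;W)=c(s,a)+\gamma bW+u(W)$ for known pairs, and $Q(s,a;W)=0$ for the others.

**Lemma 2.** *The map $W\mapsto\min_aQ(\cdot,a;W)$ is a contraction of $[0,H]^S$ with index $\gamma(1+n\varepsilon)=1-(1-\rho)/H$.*

*Proof.* We have $0\le Q\le1+\gamma|b|H+\bar u=H$. The root defining $u(W)$ is the minimum, over non-empty $F'\subseteq F$, of

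$$\theta\,\tau(W)+\frac{\sum_{x\in F'}\bar\mu_x(x+\bar\zeta_x(W))}{\sum_{x\in F'}\bar\mu_x},\qquad \theta=\frac{\mu_0\kappa_0}{\sum_{x\in F'}\bar\mu_x}.$$

Sets with $1000\theta>3/(LM)$ give values above $\bar u$ and may be discarded. For the other sets, the partial derivatives of $\gamma bW+\theta\tau(W)$ are $b(y)[\gamma+2000\theta(W(y)-r)]$, where $r\in[0,H]$ is a minimizer in $V(W)$. They are non-negative because $6H/(LM)\le1/2$, and they sum to $\gamma|b|$. The fraction is $\beta$-Lipschitz. Minima preserve Lipschitz constants, and $\gamma|b|+\beta=\gamma(1+n\varepsilon)$. ∎

The fixed point can therefore be approximated by value iteration, with polynomial work per backup. We analyse the exact fixed point.

**Settling the bets.** A step of a trial is *counted* if it is among the first $M$ steps, and neither it nor an earlier step of the trial uses an unknown pair. A counted visit to a pair, with successor $s'$, yields the observation $\xi=\gamma W(s')-\gamma bW$. Let $N$ be the number of counted visits to the pair in the trial, and let $X$ be the sum of $\xi-u$ over them. Put $\bar X=X$ if $|X|\le\tau/9$, and $\bar X=0$ otherwise. For a learning rate $\eta$, define

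$$\begin{aligned}Y_i&=\sigma_x\big(N(x+\zeta_i-u)-\bar X\big)+\eta\big((u-x)_+-\zeta_i\big),\qquad i=(x,y,z),\\ Y_0&=\kappa_0\big(\bar X-\eta\tau-\kappa_0\tau N\big).\end{aligned}\tag{2}$$

Table 1 gives the complete algorithm.

> **For** $k=1,\dots,K$:
> 1. For each newly known pair, compute $b$ and set $\Gamma=0$.
> 2. For each known pair, set $j=\lfloor\log_2(1+\Gamma/(KH))\rfloor$ and $\eta=2^{-j}/\sqrt{nmK}$. If the pair is new or $j$ has changed, begin an *epoch* of that pair by setting all its wealths to one.
> 3. Let $W_k$ be the fixed point of Lemma 2. Throughout the trial, choose actions minimizing $Q(s,\cdot\,;W_k)$.
> 4. For each known pair, visited or not, evaluate (2) at $W_k$, multiply every $\mu_i$ by $e^{Y_i}$, and add $\tau(W_k)$ to $\Gamma$.

**Table 1.** Adaptive dynamic programming with forecasts.

### 2.4 The Main Theorem

**Theorem 3.** *There is an absolute constant $C$ with the following property. In every $\varepsilon$-stationary MDP with $\rho<1$, the algorithm of Table 1 satisfies*

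$$\frac1K\sum_kE\big(W_k(s)-v_+(s)\big)_+\le e_K\quad\text{for all }s\in S,\tag{3}$$

$$\frac1K\sum_kE\big[G_k-\nu W_k\big]\le e_K,\tag{4}$$

*where*
$$e_K=CL^4\left(\frac{H}{1-\rho}\sqrt{\frac{nm}{K}}+\frac{n^3mH^3}{K}\right).$$

*In particular,*
$$\nu v_-\le\frac1K\sum_kEG_k\le\frac1K\sum_kE\,\nu W_k+e_K\le\nu v_++2e_K.$$

Thus the average estimate and the average cost both approach the exact interval, with no assumption on reachability or mixing.

*Proof.* The last display follows from (3), (4) and Section 2.1. Take $C\ge10^7$. If $K<10^7nmH^2L^4$ then $e_K\ge H$ and both claims are trivial. Otherwise, since $\tau\le2000H^2L^2$,

$$\kappa_0\tau\le1,\qquad \eta\le K^{-1/2}\le1/12.\tag{5}$$

Call a trial *sound* if $b\le(p^*(s,a,\cdot)-\varepsilon)_+$ for every known pair. In a sound trial $b\le p$ for all $p\in\mathcal P(s,a)$. Soundness is determined before the trial starts, and once lost it is never regained.

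By the Azuma–Hoeffding inequality, a given entry of $\tilde p$ exceeds that of $p^*$ by more than $\varepsilon+1/(nH)$ with probability at most $e^{-2N_0/(nH)^2}\le e^{-2L}$. So all trials are sound with probability at least $1-1/K$, and unsound trials contribute at most $H$ to the sums in (3) and (4). Below, all sums and epochs are restricted to sound trials. We write $E_k$ for expectation given the history before trial $k$.

*The observations in one trial.* Fix a known pair. At a counted visit, $\xi$ has conditional mean $\gamma(p_t-b)W_k\in[0,\bar u]$. Its conditional variance is at most $V+\gamma^2(1-|b|)H^2\le V+3H$. Hence $X$ is a sum of martingale differences plus a term of modulus at most $3N$. As $N\le M$,

$$E_kX^2\le(2V+24M)E_kN.\tag{6}$$

Freedman's inequality [7] states that a martingale starting at zero, with increments bounded by $h$ and predictable variation at most $w$, exceeds $r$ in modulus with probability at most $2\exp(-r^2/(2w+2hr/3))$. Here we may take

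$$h=H\le\frac{\tau}{1000L},\qquad w=M(V+3H)\le\frac{\tau^2}{10^6L},\qquad r=\frac{\tau}{10}\le\frac\tau9-3M.$$

So $|X|>\tau/9$ has conditional probability at most $2e^{-100L}$. Since $|X|\le M(H+3)$,

$$E_k|X-\bar X|\le1/(nmK).\tag{7}$$

We next show that no bettor can gain much.

**Lemma 3.** *Given the history at the start of an epoch of a pair,*
$$E\max_i\sum_{k\text{ in the epoch}}Y_i\le2L+49,$$
*where the maximum includes bettor $0$.*

*Proof.* Let $\Phi=\sum_i\mu_i$ and $\Psi=\mu_0\kappa_0^2+\sum_x\bar\mu_x\sigma_x^2$. The definition of the stakes gives

$$\sigma_x(u-x-\bar\zeta_x)=\sigma_x^2\tau,\qquad (u-x)_+-\bar\zeta_x\le\sigma_x\tau.$$

Therefore

$$\sum_i\mu_iY_i\le\Big(\mu_0\kappa_0-\sum_x\bar\mu_x\sigma_x\Big)(\bar X-\eta\tau)-\Psi\tau N.$$

The first factor vanishes unless $u=\bar u$. In that case it lies in $[0,\Phi]$, and $E_kX\le0$. By (7), in both cases

$$E_k\sum_i\mu_iY_i\le\Phi/K-\Psi\tau E_kN.$$

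We have $\sigma_x\le3/\tau$, and $|x+\zeta_i-u|\le4$ whenever $\sigma_x>0$. Together with (5), this gives $|Y_i|\le1$ and

$$Y_i^2\le\sigma_x^2(3\bar X^2+48MN)+48\eta^2.$$

Both bounds also hold for bettor $0$, with $\kappa_0$ in place of $\sigma_x$. By (6) and $6V+120M\le\tau$,

$$E_k\sum_i\mu_iY_i^2\le\Psi\tau E_kN+48\Phi/K.$$

Since $e^Y\le1+Y+Y^2$ for $|Y|\le1$, the expected total wealth after the trial is at most $(1+49/K)\Phi$. By Jensen's inequality, $\ln\Phi$ grows by at most $49/K$ per trial in conditional expectation. It starts at $\ln(n|F|^2+1)\le2L$, and whether a trial belongs to the epoch is decided before it starts. So the final value of $\ln\Phi$ has expectation at most $2L+49$. That final value dominates $\sum_kY_i$ for every $i$. ∎

Two further facts are needed. First, (5) gives $\tau\le1/\kappa_0\le H\sqrt K$. By the rule in Step 2, each pair therefore has at most $L$ epochs, and

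$$\sum_{k\text{ in one epoch}}\eta\tau\le\frac2{\kappa_0},\qquad \sum_{\text{epochs}}\frac1\eta\le2\sqrt{nmK}\Big(1+\frac{\Gamma}{KH}\Big),\tag{8}$$

where $\Gamma$ now denotes its value after the last sound trial.

Second, every known pair $(s,a)$ satisfies $W_k(s)\le4+\gamma bW_k$, and hence $(\gamma bW_k)^2\ge W_k(s)^2-8H$. Taking $r=bW_k$ in the definition of $V$ gives $V\le bW_k^2-(bW_k)^2$. Thus

$$0\le\gamma V(W_k)\le\gamma bW_k^2-W_k(s)^2+8H.\tag{9}$$

*Proof of (4).* Number the counted steps of trial $k$ as $0,\dots,T-1$, and let $I$ indicate that the trial continues beyond them. Termination is independent of the past, so for every $f:S\to\mathbb R$ fixed before the trial,

$$E_k\sum_{t<T}\big(\gamma f(s_{t+1})-f(s_t)\big)=E_k[If(s_T)]-\nu f.\tag{10}$$

Apply this to $f=W_k^2$ and use (9), $b\le p_t$ and $E_kT\le H$. The expected sum of $V$ over the counted steps is then at most $18H^2$. Hence $E_k\sum_{\text{pairs}}\tau N=O(H^2L^2)$.

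Lemma 3 for bettor $0$, together with (7) and (8), now yields

$$E\sum_k\sum_{\text{pairs}}X\le\frac{9nmL^2}{\kappa_0}+\kappa_0E\sum_k\sum_{\text{pairs}}\tau N+1=O\big(L^2H\sqrt{nmK}\big).$$

At a counted step the action is greedy, so $\xi-u=c(s_t,a_t)+\gamma W_k(s_{t+1})-W_k(s_t)$. By (10) with $f=W_k$, the counted steps cost at most $\nu W_k+E_k\sum_{\text{pairs}}X$ in expectation.

The remaining steps cost at most $HE_kI$. If $I=1$, the trial is longer than $M$ or it uses an unknown pair. The former has probability $\gamma^M\le1/(KH)$, and the latter happens in at most $nmN_0$ trials. These steps therefore cost at most $1+HnmN_0=O(n^3mH^3L)$ in total. This proves (4).

*Proof of (3).* Put $D_k=(W_k-v_+)_+$ and $P(s,y)=p^*(s,\pi(s),y)+\varepsilon$. Fix $s$ and consider the trials in which $(s,\pi(s))$ is known. For this pair let

$$x^*=\max_{p\in\mathcal P(s,\pi(s))}\gamma(p-b)v_+\in[0,3],$$

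so that $v_+(s)=c(s,\pi(s))+\gamma bv_++x^*$. Round $x^*$ up to $x\in F$, and round each $v_+(y)$ down to $z(y)\in F$.

The numbers $q(y)=\gamma(P(s,y)-b(y))/\beta$ form a probability vector that does not change from trial to trial. Put

$$\zeta^q=\sum_yq(y)\,\zeta_{(x,y,z(y))}(W_k)=\gamma\,(P(s,\cdot)-b)(W_k-z)_+.$$

At every visit $0\le p_t-b\le P(s,\cdot)-b$. The conditional mean of $\xi$ therefore satisfies

$$\gamma(p_t-b)W_k\le\gamma(p_t-b)v_++\gamma(p_t-b)D_k\le x+\zeta^q.$$

It follows that $E_k[N(x+\zeta^q-u)-X]\ge0$.

Now average (2) over the bettors $(x,y,z(y))$ with weights $q(y)$. They share the stake $\sigma_x\le1$, so by (7) the first term has conditional mean at least $-1/K$. By Lemma 3, in each epoch the conditional expectation of $\sum_k((u-x)_+-\zeta^q)$ is at most $(2L+50)/\eta\le7L/\eta$. Summing over epochs with (8) gives

$$E\sum_k\big((u-x)_+-\zeta^q\big)\le14L\sqrt{nmK}\Big(1+\frac{\bar\Gamma(s)}{KH}\Big).\tag{11}$$

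Here $\bar\Gamma(s)$ is the expectation of $\Gamma$ for the pair $(s,\pi(s))$, with $\Gamma=0$ if the pair is never known.

On the other hand, $W_k(s)\le c(s,\pi(s))+\gamma bW_k+u$ implies $D_k(s)\le\gamma bD_k+(u-x)_++1/K$. Also $\zeta^q\le\gamma(P(s,\cdot)-b)D_k+2/K$. When these are added, $b$ cancels:

$$D_k(s)\le\gamma(PD_k)(s)+\big((u-x)_+-\zeta^q\big)+3/K.$$

While the pair is unknown, $W_k(s)=D_k(s)=0$. So by (11) the vector $D=E\sum_kD_k$ satisfies

$$D\le\gamma PD+3+14L\sqrt{nmK}\Big(1+\frac{\bar\Gamma}{KH}\Big).\tag{12}$$

Let $g=E\sum_kW_k^2$. We sum (9) over the trials, using $b\le P(s,\cdot)$ and $\gamma\ge1/2$. Trials in which the pair is unknown may be included on the right, because $W_k(s)=0$ there. This gives

$$\bar\Gamma\le1000K(LM+16H)+2000(\gamma Pg-g).$$

Since $\rho<1$, the matrix $R=\sum_{j\ge0}(\gamma P)^j$ is finite and non-negative, with row sums $H/(1-\rho)$. Moreover $R(\gamma Pg-g)=-g\le0$, so $R\bar\Gamma\le O(KH^2L^2/(1-\rho))$. Applying $R$ to (12) yields

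$$D\le O\Big(\frac{L^3H\sqrt{nmK}}{1-\rho}\Big),$$

which proves (3). ∎

## 3 Hard Environments

This section shows that the rate in Theorem 3 is optimal up to logarithmic factors, and that a restriction on $\rho$ is needed. We describe a random environment and then bound the cost of any learner in it.

### 3.1 The Environment

Assume $n\ge16$, $m\ge2$, $H\ge\log_2n$, $0\le\varepsilon\le1-\gamma$ and $K\ge n^7mH^2$. Choose $d$ with $n/8<2^d\le n/4$, and put

$$(q,J)=\begin{cases}\big(\varepsilon,\ \lfloor n/(4\log_2n)\rfloor\big)&\text{if }\rho\ge\log_2n,\\(1-\gamma,\ 1)&\text{otherwise.}\end{cases}$$

In both cases $1/(nH)\le q\le1/H$ and $JqH\ge(1+\rho/\log_2n)/16$. The trials are divided into $J$ phases of $\lfloor K/J\rfloor$ trials each. Any remaining trials follow the rules of phase $J$.

Tree 1 is a complete binary tree of depth $d$. At an inner node the first action leads to the left child and all other actions to the right child. A leaf together with an action is called an *arm*, so the tree has $B=m2^d\ge\max(8,nm/8)$ arms.

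Given tree $j$, mark one of its arms, $i_j$, uniformly at random. Tree $j+1$ is obtained by replacing the $d+1$ nodes on the path to the leaf of $i_j$ with fresh states, whose labels are fixed in advance. All other nodes are shared. Thus each tree has $B$ arms and contains no earlier marked arm. Give $i_j$ level $j$, and give unmarked arms level $\infty$.

There are three more states: a start state, and two absorbing states with costs zero and one. Altogether at most $n/2+n/4+3\le n$ states are used, and any others are made absorbing. In phase $j$ the transitions are as follows.

- The start state moves to the root $r_j$ of tree $j$ with probability $q$, and otherwise stays where it is.
- An arm of level $l$ leads to the costly absorbing state with probability $1/4+\Delta\min(l,j+1)$, and otherwise to the free one.

A trial reaches a root with probability $f=\gamma q/(1-\gamma+\gamma q)$. It pulls an arm with probability $f\gamma^d\ge qH/8$, since $\gamma^{d+1}\ge\gamma^H\ge1/4$. Set

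$$\lambda=f\gamma^d\lfloor K/J\rfloor\ge\frac{qHK}{16J},\qquad \Delta=\frac1{16}\sqrt{B/\lambda}.$$

The assumption on $K$ gives $\lambda\ge1$ and $J\Delta\le q$. In particular, all arm probabilities lie in $[1/4,3/4]$. Root $r_j$ has cost $(J-j)\gamma^{d+1}H\Delta\le1$. The start state and the other tree nodes have cost zero.

Let $\mathcal P(s,a)$ consist of the rows used in the $J$ phases. If $J=1$ the process is stationary. Otherwise $q=\varepsilon$, and no entry varies by more than $\varepsilon$.

### 3.2 Results

**Theorem 4.** *Under the assumptions of Section 3.1, for every learner there is an $\varepsilon$-stationary MDP in which*

$$\frac1K\sum_kEG_k-\nu v_+\ge\frac{H}{3000}\sqrt{\frac{nm}{K}\Big(1+\frac{\rho}{\log_2n}\Big)}.$$

*Proof.* Put $U=\gamma^{d+1}H(1/4+J\Delta)$. In no phase does $i_j$ lead to the costly state with probability above $1/4+j\Delta$. Following the path to $i_j$ therefore shows that $v_+(r_j)\le U$ for every $j$, and hence $\nu v_+\le fU$.

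In phase $j$, every other arm of tree $j$ has probability $1/4+(j+1)\Delta$. A trial of that phase thus has expected cost

$$fU+\gamma H\Delta\Pr(\text{an arm other than }i_j\text{ is pulled}).\tag{13}$$

Condition on the earlier phases and the earlier marks. The mark $i_j$ is still uniform, because so far it has behaved like an unmarked arm and tree $j+1$ has not been entered. Condition also on the trial lengths and on the waiting times at the start state in phase $j$. These are independent of the actions and the marks, and they determine the number $T$ of pulls in the phase.

Let $N_i$ count the pulls of arm $i$. Let $E_i$ refer to the case $i_j=i$, and let $E_0$ refer to the case where all $B$ arms have probability $1/4+(j+1)\Delta$. By the chain rule, the relative entropy of the latter law with respect to the former is at most $8\Delta^2E_0N_i$. Pinsker's inequality gives $E_iN_i\le E_0N_i+2\Delta T\sqrt{E_0N_i}$, and therefore

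$$\frac1B\sum_iE_iN_i\le\frac TB+2\Delta T\sqrt{T/B}.$$

The variable $T$ is binomial with mean $\lambda\ge1$, so $ET^{3/2}\le(ET^2)^{3/4}\le2\lambda^{3/2}$. The marked arm is thus pulled at most $\lambda/8+\lambda/4$ times on average, and the other arms at least $\lambda/2$ times.

By (13), averaging over the marks,

$$\sum_k(EG_k-\nu v_+)\ge\frac{\gamma H\Delta J\lambda}{2}\ge\frac{H}{64}\sqrt{\frac{nmK\cdot JqH}{128}}.$$

Some choice of marks attains at least this average. Substituting the lower bound on $JqH$ completes the proof. ∎

For fixed $\rho<1$ and $K$ beyond a polynomial in $n$, $m$ and $H$, Theorems 3 and 4 agree up to logarithmic factors. At $\varepsilon=1-\gamma$, by contrast, every learner loses a further factor of order $\sqrt{n/\log n}$.

## 4 Related Work

Two lines of research are closest to this article. The first continues [10] directly. Szita, Takács and Lőrincz [17] extended the convergence theorem to generalized $\varepsilon$-MDPs and Q-learning, and Csáji and Monostori [5] also let the costs vary. Their bounds are asymptotic, with a radius proportional to the perturbation. The sharp constant in Theorem 1 is due to Lobel and Parr [14], and $v_\pm$ are the value-functions of bounded-parameter and robust MDPs [8, 9]. The sampling term in Theorem 2 has the order that Azar, Munos and Kappen [3] proved optimal for stationary problems. Corruption-robust methods such as [20] give finite-time bounds, but they pay for the total perturbation, which may grow like $\varepsilon K$ here.

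The second line measures regret against the worst-case value in finite-horizon problems with unrestricted fluctuations. We suppress horizon factors in the comparison. Tian, Wang, Yu and Sra [18] obtained regret $\tilde O((nm)^{1/3}K^{2/3})$ in Markov games with an unobserved opponent. Liu, Luo, Zhang and Ratliff [13] adapt to the opponent's non-stationarity, but persistent fluctuations of size $\varepsilon$ still leave a term of order $\varepsilon^{1/3}K^{2/3}$ in their bound. Appel and Kosoy [1], whose model is nearest to ours, obtained $\tilde O(\sqrt{n^3mK})$ with a computationally inefficient algorithm. Liu, Luo, Ratliff and Zhang [12] recently obtained $\sqrt K$ regret for Markov games. These results cover fluctuations that Theorem 3 does not. Theorem 3 gives the stationary order $\sqrt{nmK}$, and Theorem 4 shows that in our setting no guarantee valid for all $\varepsilon$ can do so.

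Several of our tools are borrowed. Choosing forecasts so that bettors cannot gain is defensive forecasting [19]. Appel and Kosoy [1] used such a market for robust RL, including a bettor with the role of our bettor $0$. The treatment of unknown pairs comes from R-max [4], and the total-variance argument follows [3]. The downward drift of untested forecasts resembles the exploration bonus of Dyna [16]. The trade of a variance term for a slack of order $1/N$ in Theorem 2 is akin to the quasi-optimism of Lee and Oh [11]. Section 3 combines the usual bandit and tree lower bounds [2, 6] with path copying from persistent search trees [15].

The new ingredient is the mixture of bettors who each name a single successor value. It passes overestimation from one state to the next through the fixed matrix $\gamma P$ with no loss of a constant factor. This is why the argument reaches the whole range $\rho<1$.

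## 5 Summary and Conclusions

The convergence theorem of [10] has been strengthened in two steps. For ARTDP itself, the limiting neighbourhood was replaced by the exact interval $[v_-,v_+]$, with a finite-time bound for any schedule of actions and backups. For a modified learner, the exploration assumption was removed, and the costs paid were shown to meet the best possible guarantee at the stationary minimax rate. The second result holds wherever the original bound is informative, and it fails once $\rho$ is more than polylogarithmic.

Theorem 3 is a statement in expectation about learning in trials, and we have not optimized its logarithmic factors or its lower-order term. The exact rate for $\rho\ge1$, and the corresponding question for a single uninterrupted trajectory, are not settled here.
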